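# The Exact Trade-off between Expected Regret and Tail Risk in Budgeted Multiple Play Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a budgeted multiple play bandit, an agent funds several arms in each round under a bound on her expected spending. We determine the exact asymptotic trade-off between her expected regret and the probability that her regret is large. A tail requirement may range from polynomial to stretched exponential, and may depend on the means and on the size of the loss. For each requirement we find the smallest leading constant of the expected regret, and we give an anytime algorithm that attains it on every instance, thick margins included. For a basic family of requirements the constant is explicit and extends that of Lai and Robbins. We also find the lightest tail compatible with this explicit constant. Its exponent solves a knapsack interdiction problem, and our algorithm attains it under any dependence between the arms, whereas KL-UCB does not. The results cover one-parameter exponential families and arbitrary bounded rewards.

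## 1 Introduction

A bandit algorithm is usually judged by its expected regret. Lai and Robbins (1985) showed that this must grow at least like an explicit constant times $\log T$, and algorithms such as KL-UCB (Cappé et al., 2013) attain that constant. Anantharam et al. (1987) extended the theory to several plays per round. Luedtke, Kaufmann and Chambaz (2019), henceforth LKC, added costs, a budget and an outside option. They proved that KL-UCB and Thompson sampling remain optimal, even when several arms are tied on the margin.

Their motivating example is a firm that divides a weekly budget among campaigns. Such a firm runs its algorithm once, and it also needs to know how likely that run is to go badly. With one play per round, Fan and Glynn (2021) showed that the two concerns conflict: for Gaussian rewards, every optimal algorithm has linear regret with probability at least $T^{-1-o(1)}$. We ask how much expected regret is needed to meet an arbitrary tail requirement, and how much safety is obtained by funding several arms at once.

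Our first contribution answers the first question, leading constant included (Theorems 3 and 5). As an illustration, take unit costs, an integer budget and Gaussian rewards of variance one, and fix $0<\alpha<1$. Require that the regret $R(T)$ exceed a level $x$ of order $T$ with probability at most $\exp(-(1-o(1))x^\alpha)$. The smallest possible expected regret is then

$$\mathbb E[R(T)]\sim \frac{\alpha^\alpha(2-\alpha)^{2-\alpha}}{2}\;T^\alpha\sum_{a\text{ suboptimal}}\Delta_a^{\alpha-1}, \tag{1}$$

where $\Delta_a$ is the distance from arm $a$ to the margin. As $\alpha\to0$, the coefficient becomes the Lai–Robbins constant $\sum_a2/\Delta_a$. To our knowledge, both (1) and the general characterization are new even for one play.

Our second contribution answers the second question (Theorems 4 and 6). Take Gaussian rewards and any costs. Among Lai–Robbins optimal algorithms, the smallest probability of losing more than $\gamma$ per round is $T^{-J+o(1)}$, for all but finitely many $\gamma$. Here $J$ is the least number of arms whose removal lowers the optimal gain by more than $\gamma$. A single algorithm has both the smallest mean and this tail, and dependence between the arms affects neither.

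Section 2 describes the problem and Section 3 gives the lower bounds. Section 4 presents the algorithm and its optimality. Section 5 gives examples, Section 6 proves the upper bounds, and Section 7 concludes. The remaining proofs are in the Appendix.

## 2 Multiple plays bandit with cost and risk constraints

An *instance* $\mathcal V$ is a joint law for the rewards of $K$ arms. Its marginals $\nu_a$ have means $\mu_a=E(\nu_a)$ and belong to a known model $\mathcal D$. The instance is *independent* if it is a product measure. We treat two models.

- **Model $\mathcal E$.** This is a canonical one-parameter exponential family with open natural parameter space and mean space $I=(\mu_-,\mu_+)$. We obtain $\bar{\mathcal D}$ by adding the point masses at those endpoints of $I$ that are atoms of the family. A sample is summarized by the element $\hat\nu\in\bar{\mathcal D}$ with the same mean.
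- **Model $\mathcal B$.** This consists of all laws on $[0,1]$ with mean in $I=(\mu_-,\mu_+)=(0,1)$. Here $\bar{\mathcal D}$ is the set of all laws on $[0,1]$, and $\hat\nu$ is the empirical law.

For $\nu\in\bar{\mathcal D}$ and $x\in I$, let

$$d(\nu,x)=\inf\{\mathrm{KL}(\nu,\nu'):\nu'\in\mathcal D,\ E(\nu')=x\}.$$

We use three known facts. They are classical for $\mathcal E$. For $\mathcal B$, see Honda and Takemura (2010) and Garivier et al. (2022), and reflect the interval when $x<E(\nu)$.

**(F1)** The function $d$ is finite, continuous in $x$ and weakly continuous in $\nu$. It vanishes only at $x=E(\nu)$ and increases as $x$ moves away from $E(\nu)$. If $E(\nu)<\mu_+$, it tends to infinity as $x\to\mu_+$.

**(F2)** In $\mathcal B$, for $x>E(\nu)$ and with kl the Bernoulli divergence,
$$\mathrm{kl}(E(\nu),x)\le d(\nu,x)=\max_{\lambda\in[0,1]}\int\log\Big(1-\lambda+\lambda\frac{1-y}{1-x}\Big)\nu(dy)\le\log\frac{1-E(\nu)}{1-x}.$$

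**(F3)** For $n$ draws from $\nu\in\mathcal D$, we have $\mathbb P\{n\,d(\hat\nu_n,E(\nu))\ge z\}\le 2e(2n+1)e^{-z}$.

### 2.1 The sequential decision problem

The protocol is that of LKC. The costs $c_a>0$, the budget $B>0$ and the indifference point $\rho\ge0$ are known. The horizon is not. Reward vectors are i.i.d. with law $\mathcal V$. In round $t$ the agent uses her past observations to choose $q(t)\in[0,1]^K$ with $\sum_ac_aq_a(t)\le B$. She pulls each arm $a$ with probability $q_a(t)$ and sees the rewards of the arms pulled.

The expected gain of $q$ is $\sum_aq_a(\mu_a-c_a\rho)$. Let $G^\star(\mu)$ be its maximum over feasible $q$, and set

$$\mathrm{loss}(\mu,q)=G^\star(\mu)-\sum_aq_a(\mu_a-c_a\rho),\qquad R(T)=\sum_{t=1}^T\mathrm{loss}(\mu,q(t)).$$

The random variable $R(T)$ is nondecreasing in $T$. Its expectation is the regret studied by LKC.

### 2.2 Regret decompositions

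Let $\rho_a=\mu_a/c_a$. As in LKC, unspent budget goes to a pseudo-arm of cost $B$ and ratio $\rho$. A *greedy plan* funds the arms and the pseudo-arm in decreasing order of ratio until $B$ is spent. Every greedy plan is optimal.

Let $\rho^\star$ be the ratio of the last arm funded. The suboptimal arms are $\mathcal N=\{a\le K:\rho_a<\rho^\star\}$, with gaps $\Delta_a=c_a\rho^\star-\mu_a$. Since $G^\star(\mu)=\sum_ac_a(\rho_a-\rho^\star)^++B(\rho^\star-\rho)$, every feasible $q$ satisfies

$$\mathrm{loss}(\mu,q)\ge\sum_{a\in\mathcal N}\Delta_aq_a. \tag{2}$$

Tail risk depends on more than $\rho^\star$. The *ladder* of a plan is the nondecreasing, right-continuous step function on $[0,B)$ that lists the ratios earned by its units of budget, from worst to best.

For a set $S$ of arms, let $r_S$ and $G^\star_S$ be the ladder and gain of a greedy plan when the arms of $S$ are removed. Write $r^\star=r_\emptyset$, so that $r^\star(0)=\rho^\star$. The loss from removing $S$ is $L(S)=G^\star(\mu)-G_S^\star$. The value of offering arm $a$, with mean $x$, to a ladder $r$ is

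$$\ell_a(x,r)=\int_0^{\min(c_a,B)}\big(x/c_a-r(s)\big)^+ds .$$

It is positive exactly when $x>c_ar(0)$.

**Proposition 1.** *If $S\neq\emptyset$ and $z\in I^K$ agrees with $\mu$ outside $S$, then*
$$\max_{a\in S}\ell_a(z_a,r_S)\le G^\star(z)-G^\star_S\le\sum_{a\in S}\ell_a(z_a,r_S).$$

The proof is in Appendix A.

### 2.3 Tail requirements

A *speed* is a nondecreasing function $f(x)\ge\max(1,\log x)$ that is regularly varying with index $\alpha\in[0,1)$. This means that $f(sx)/f(x)\to s^\alpha$ for every $s>0$. Examples, for large $x$, are $\log x$, $(\log x)^2$ and $\kappa x^\alpha$ with $\alpha>0$. We fix a speed throughout.

A *profile* is a lower semicontinuous function $H:I^K\times(0,\infty)\to[1,\infty]$ that is nondecreasing in its second argument. An algorithm is *$H$-safe* if, on every independent instance and for every $\gamma>0$,

$$\limsup_T\frac{\log\mathbb P\{R(T)>\gamma T\}}{f(\gamma T)}\le-H(\mu,\gamma). \tag{3}$$

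Monotonicity in $\gamma$ is no restriction, because $R(T)$ increases with $T$. When $f=\log$, every uniformly efficient algorithm is $1$-safe by Markov's inequality. We write $h(\mu,\gamma)=\gamma^\alpha H(\mu,\gamma)$ for $\gamma>0$, and $h(\mu,0)=0$.

### 2.4 Related work

Polynomial regret tails of UCB algorithms were studied by Audibert et al. (2009). The closest work is Fan and Glynn (2021), which concerns one play. They bound the tail of every optimal algorithm from below and compute the exponent of KL-UCB. They also prove a sharp trade-off between the amount of exploration and the tail of the number of suboptimal draws, for a requirement that varies neither with the instance nor with the size of the loss. Panda and Agrawal (2026) study the tails of optimal single-play algorithms for generic reward classes. For one play and $f=\log$, our exponent reduces to the one studied in these two papers. The change of measure behind Theorem 4 is due to Fan and Glynn. Simchi-Levi et al. (2023) determine the orders of magnitude in the single-play trade-off between expected regret and tail risk.

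Program (4) below has the form introduced by Graves and Lai (1997), with a right-hand side that depends on the alternative. Our algorithm borrows several devices:

- playing the empirical leaders while testing the other arms, as in Honda and Takemura (2010);
- exploring only in the marginal slot, as in Proutiere and Wang (2019);
- solving an estimated program, as in Combes et al. (2017);
- accumulating its solutions, as in Garivier and Kaufmann (2016), and using convexity when they are not unique, as in Degenne and Koolen (2019).

## 3 Regret Lower Bounds

Call $z\in I^K$ an *alternative* to $\mu$ if it agrees with $\mu$ outside $\mathcal N$ and $G^\star(z)>G^\star(\mu)$. Let $\Gamma$ be the set of $\eta\in[0,\infty)^{\mathcal N}$ such that

$$\sum_{a\in\mathcal N}\eta_a\,d(\nu_a,z_a)\ge h\big(z,\ G^\star(z)-G^\star(\mu)\big)\quad\text{for every alternative }z. \tag{4}$$

Define $C_H(\mathcal V)=\inf_{\eta\in\Gamma}\sum_{a\in\mathcal N}\Delta_a\eta_a$, with $\inf\emptyset=\infty$. This depends only on the marginals of $\mathcal V$.

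When $H\equiv1$, the program has an explicit solution. For a ladder $r$ and $\nu\in\bar{\mathcal D}$ with $E(\nu)<c_ar(0)$, let

$$\beta_a(\nu,r)=\sup\Big\{\frac{\ell_a(x,r)^\alpha}{d(\nu,x)}:x\in I,\ x>c_ar(0)\Big\},\qquad\sup\emptyset=0.$$

**Proposition 2.** *If $H\equiv1$, then $\eta\in\Gamma$ if and only if $\eta_a\ge\beta_a(\nu_a,r^\star)$ for all $a\in\mathcal N$. Hence*
$$C_1(\mathcal V)=\sum_{a\in\mathcal N}\Delta_a\,\beta_a(\nu_a,r^\star).$$

**Theorem 3 (Regret lower bound).** *Every $H$-safe algorithm satisfies, on every independent instance,*
$$\liminf_T\frac{\mathbb E[R(T)]}{f(T)}\ge C_H(\mathcal V).$$

For $\alpha=0$, $C_1$ is the constant of LKC. For $\alpha>0$, it also depends on the arms that $a$ would displace if it turned out to be good.

Call an algorithm *mean-optimal* if it is $1$-safe and $\limsup_T\mathbb E[R(T)]/f(T)\le C_1(\mathcal V)$ on every independent instance. For $f=\log$, this is asymptotic optimality in the sense of LKC, on independent instances.

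To describe the tails of such algorithms, let $\mathcal S$ be the collection of nonempty sets $S$ with $\rho_a>r_S(0)$ for all $a\in S$. Each has $L(S)>0$. The price of losing arm $a$ against a ladder $r$ is

$$W_a(r)=\inf\{\beta_a(\tilde\nu,r)\,\mathrm{KL}(\tilde\nu,\nu_a):\tilde\nu\in\mathcal D,\ E(\tilde\nu)<c_ar(0)\}.$$

For $\gamma\ge0$, define the *interdiction exponent*

$$J(\gamma)=\min\Big\{L(S)^{-\alpha}\sum_{a\in S}W_a(r_S):S\in\mathcal S,\ L(S)\ge\gamma\Big\},\qquad\min\emptyset=\infty. \tag{5}$$

Taking $x=\mu_a$ in $\beta_a$ gives $W_a(r_S)\ge\ell_a(\mu_a,r_S)^\alpha$. Proposition 1 then shows that $J\ge1$.

**Theorem 4 (Tail lower bound).** *Suppose that $C_1$ is finite on all instances. Let $x_T\to\infty$ with $x_T/T\to\gamma\in[0,\infty)$. On every independent instance with $\gamma\notin\{L(S):S\in\mathcal S\}$, every mean-optimal algorithm satisfies*
$$\liminf_T\frac{\log\mathbb P\{R(T)>x_T\}}{f(x_T)}\ge-J(\gamma).$$

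The finiteness assumption holds if $\alpha=0$, if $\mu_+<\infty$, and for Gaussian or Poisson rewards. These three results are proved in Appendices A and B.

## 4 Algorithm

Time is divided into blocks of $K$ rounds. The $a$-th round of each block *belongs to* arm $a$, and a reward is recorded only in a round that belongs to its arm. Let $n_a$, $\hat\nu_a$ and $\hat\mu_a$ be the number, summary and mean of the recorded rewards of arm $a$ at the start of a block. While $n_a=0$, let $\hat\nu_a$ be any fixed element of $\mathcal D$. For block $k\geq 1$, set

$$f_k=f(Kk),\qquad\delta_k=\frac1{\log\log(k+16)},\qquad F_k=(1+\delta_k)f_k,\qquad g_k=f_k/\delta_k^3,$$

and let $f_0=0$. The sequence $g_k$ is nondecreasing and is $o(k)$.

> **Algorithm.** Start with the floor $\varphi=0$. In block $k=1,2,\dots$:
>
> 1. Compute a greedy plan $q$ and its ladder $\hat r$ for the means $\hat\mu$, breaking ties in a fixed order. Let $\hat{\mathcal N}=\{a:\hat\mu_a/c_a<\hat r(0)-\delta_k\}$.
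> 2. Set $\varphi\leftarrow\max(\varphi,\sqrt{f_k})$. If some funded arm $a\le K$ has $n_a<g_k$, raise an *alarm* and set $\varphi\leftarrow g_k$.
> 3. Compute targets $w_a$ for $a\in\hat{\mathcal N}$ by one of the two rules below. Call $a$ *active* if $a\notin\hat{\mathcal N}$ or $n_a<\max\{\varphi,\min(g_k,F_kw_a)\}$.
> 4. In the round that belongs to $a$, play $q$, unless $a$ is active and unfunded. In that case *probe* $a$: move $\min(b,c_a)$ units of budget to $a$ from the last funded arm, where $b$ is that arm's share under $q$.

Funded arms lie outside $\hat{\mathcal N}$, so they are active. The alarm responds to evidence that one good arm was overlooked by re-examining all the arms.

**Index rule.** Take $w_a=\beta_a(\hat\nu_a,\hat r-\delta_k)$.

**General rule.** For $y\in I^K$, let
$$h_k(y)=\inf\{h(z,\mathrm{loss}(z,q)):z\in I^K,\ \|z-y\|_\infty\le2\delta_k\}.$$
Let $\Gamma_k$ be the set of $\eta\in[0,\infty)^{\hat{\mathcal N}}$ such that

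$$\sum_{a\in\hat{\mathcal N}}\eta_a\,d(\hat\nu_a,y_a)\ge h_k(y)\quad\text{whenever }|y_a-\hat\mu_a|\le\delta_k\text{ for all }a\notin\hat{\mathcal N}. \tag{6}$$

Let $\hat\eta(k)$ be the minimizer of least norm of $\sum_a(c_a\hat r(0)-\hat\mu_a)\eta_a$ over $\Gamma_k\cap[0,\delta_k^{-3}]^{\hat{\mathcal N}}$. Set it to zero outside $\hat{\mathcal N}$, and to zero everywhere if that set is empty. Put
$$\Lambda(k)=\sum_{j\le k}(f_j-f_{j-1})\hat\eta(j).$$
Let $s_k$ be the least $s\geq 0$ such that $(\Lambda_a(k)/f_k+s)_{a\in\hat{\mathcal N}}\in\Gamma_k$, or $\infty$ if there is none. Take

$$w_a=\max\{\beta_a(\hat\nu_a,\hat r-\delta_k),\ \Lambda_a(k)/f_k+s_k\}.$$

**Theorem 5 (Optimality for every tail requirement).** *For every speed $f$ and profile $H$, the algorithm with the general rule satisfies (3) and*
$$\limsup_T\frac{\mathbb E[R(T)]}{f(T)}\le C_H(\mathcal V)$$
*on every instance, independent or not.*

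Theorems 3 and 5 together describe the attainable region. A profile $H$ and a regret constant $C(\cdot)$ can be guaranteed together on all independent instances if and only if $C\ge C_H$.

**Theorem 6 (Smallest mean and lightest tail).** *On every instance, independent or not, the algorithm with the index rule satisfies $\limsup_T\mathbb E[R(T)]/f(T)\le C_1(\mathcal V)$. Moreover, if*
$$x_T/T\to\gamma\in[0,\infty)\quad\text{and}\quad \frac{x_T}{f(T)(\log\log T)^3}\to\infty, \tag{7}$$
*then*
$$\limsup_T\frac{\log\mathbb P\{R(T)>x_T\}}{f(x_T)}\le-J(\gamma).$$

Since $J\ge1$, this algorithm is mean-optimal, and its tail matches Theorem 4. Neither Theorem 5 nor Theorem 6 assumes that the optimal plan is unique.

## 5 Examples

In this section the rewards are Gaussian with variance one.

**Stretched exponential tails.** With unit costs and an integer budget, $\ell_a(x,r^\star)=(x-\rho^\star)^+$. Hence $\beta_a=\sup_{v>0}2v^\alpha/(\Delta_a+v)^2$. For $\alpha>0$ the supremum is attained at $v=\alpha\Delta_a/(2-\alpha)$, which gives (1).

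**Protection against large losses can be free.** Take any costs, $f=\log$ and $H(\mu,\gamma)=\max(1,\kappa\gamma)$. Let $\eta_a=\max\{2/\Delta_a^2,\kappa/(2\Delta_a)\}$. Then $\eta_a(\Delta_a+v)^2/2\ge\max(1,\kappa v)$ for all $v>0$, so $\eta\in\Gamma$ by Proposition 1. Therefore
$$C_H\le\sum_{a\in\mathcal N}\max(2/\Delta_a,\ \kappa/2).$$
Thus one algorithm has $\mathbb P\{R(T)>\gamma T\}\le T^{-\max(1,\kappa\gamma)+o(1)}$ on every instance, and still attains the Lai–Robbins constant whenever all gaps are at most $4/\kappa$.

**Diversification.** For $f=\log$, sending $E(\tilde\nu)$ to $-\infty$ shows that $W_a=1$. Then (5) asks for the fewest arms whose removal lowers the value of a fractional knapsack by $\gamma$. For example, take $m+j$ arms of mean one, unit costs, $B=m$ and $\rho=0$. Then $J(\gamma)=j+\lceil\gamma\rceil$ for $0<\gamma\le m$. Each spare arm on the margin improves the tail by a factor of $T$.

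**KL-UCB loses this benefit under dependence.** Take $j=0$ above. Let the rewards be $1+\sqrt\varrho\,\xi_0+\sqrt{1-\varrho}\,\xi_a$, where $0<\varrho\le1$ and the $\xi$'s are independent standard normal variables. After one initial draw of each arm, the KL-UCB algorithm of LKC pulls the arms with a positive index. The index is the sample mean plus $\sqrt{2u(t)/N_a}$, where $N_a$ counts the pulls and $u(t)=\log t+3\log\log t$.

Suppose that all initial rewards lie in $[0,2]$, so that all arms are pulled in the next round. Suppose that in that round $\xi_1,\dots,\xi_m\le0$ and $\sqrt\varrho\,\xi_0\le-2\sqrt{u(T)}-4$. Then all indices stay negative until time $T$. Hence KL-UCB has
$$\mathbb P\{R(T)>(m-\tfrac12)T\}\ge T^{-2/\varrho-o(1)},$$
however large $m$ is. For the index rule this probability is $T^{-m+o(1)}$.

## 6 Proofs of Optimality

Fix an instance. The positive constants $c,C$ may depend on the instance, $f$ and $H$.

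The algorithm uses at most one reward per round, so the law of its decisions depends only on the marginals. We may therefore generate the recorded rewards from $K$ independent i.i.d. sequences. Let $\hat\nu_{a,n}$ and $\hat\mu_{a,n}$ summarize the first $n$ terms of sequence $a$. The variables

$$Z_a=\sup_{n\ge1}\{n\,d(\hat\nu_{a,n},\mu_a)-3\log n\}\ge0$$

are independent, and (F3) gives $\mathbb P\{Z_a\ge z\}\le Ce^{-z}$.

There are finitely many plans and probes. So an active arm is recorded with probability at least some fixed $p>0$, while an inactive arm is never recorded. We decide the outcome in the $j$-th active block of arm $a$ by comparing this probability with an independent uniform variable $U_{a,j}$.

Let $\Omega_k$ be the event that, for all $i\ge k$ and all arms $a$,

- $|\hat\mu_{a,n}-\mu_a|\le\min(1,c_a)\delta_i/4$ for all $n\ge g_i/2$;
- at least $pj/2$ of $U_{a,1},\dots,U_{a,j}$ are below $p$, for all $j\ge g_i$.

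By Chernoff bounds, the conditions for a given $i$ fail with probability at most $Ce^{-cf_i/\delta_i}$. Since $f_i\ge\log i$ and $\delta_i\to0$, summing over $i$ gives

$$\mathbb P(\Omega_k^c)\le Ce^{-cf_k/\delta_k}. \tag{8}$$

Call block $i$ *quiet* if every active arm has $n_a\ge g_i$. A block with an alarm is not quiet. On $\Omega_k$, an arm is active in at most $3g_k/p$ blocks that it begins with $n_a<g_k$. Therefore

$$\text{on }\Omega_k,\text{ at most }3Kg_k/p\text{ of the first }k\text{ blocks are not quiet.} \tag{9}$$

We need two lemmas, proved in Appendix C. In the first, the distance between two laws is the difference of their means in $\mathcal E$ and the Kolmogorov distance in $\mathcal B$.

**Lemma 7.** *Let $\nu\in\bar{\mathcal D}$ and $\epsilon,\zeta>0$. Every $\nu'\in\bar{\mathcal D}$ close enough to $\nu$ satisfies $d(\nu',x)\ge(1-\epsilon)d(\nu,x)$ for all $x\in I$ with $|x-E(\nu)|\ge\zeta$.*

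**Lemma 8.** *Let $r$ be a ladder with $c_ar(0)<\mu_a$. Then*
$$\limsup_{F\to\infty}\frac1F\log\mathbb P\{\exists n\geq 1:\hat\mu_{a,n}<c_ar(0),\ n\ge F\beta_a(\hat\nu_{a,n},r)\}\le-W_a(r).$$

### 6.1 Large regret is rare

Let $x=x_T$ satisfy (7), and let $k_T=\lceil T/K\rceil$. Then $g_{k_T}=o(x)$. Fix a small $\epsilon>0$ and put $k_0=\lceil\epsilon x\rceil$. By (8), $\log\mathbb P(\Omega_{k_0}^c)/f(x)\to-\infty$. We may therefore work on $\Omega_{k_0}$, with $T$ large. The constants in this subsection do not depend on $\epsilon$.

*Step 1: only one set of arms is lost.* Let $A(k)$ be the set of arms with $n_a\ge g_{k_0}/2$ at the start of block $k$. Among these arms and the pseudo-arm, distinct true ratios are ranked correctly. So if a plan in block $k$ or later funds only arms of $A(k)$ and the pseudo-arm, its ladder under the true means is $r_{A(k)^c}$.

Let $\tau\le\infty$ be the first block from $k_0$ on with an alarm. For $k_0\le k<\tau$, every funded arm has $n_a\ge g_k$ and so lies in $A(k)$. It also lies in $A(k-1)$, since counts grow by at most one per block. Thus $r_{A(k)^c}=r_{A(k-1)^c}$, and the true ladder of the plan is one fixed function $r$ throughout $[k_0,\tau)$.

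Let $S=\{a\notin A(k_0):\rho_a>r(0)\}$, or $S=\emptyset$ if $\tau=k_0$. Adding arms of ratio at most $r(0)$ does not change a greedy ladder. Hence $r=r_S$, and $S$ is empty or belongs to $\mathcal S$. Adding an arm of $S$ would change the ladder, so no arm of $S$ lies in $A(k)$ for $k<\tau$.

*Step 2: the regret comes from $S$.* Consider a quiet block $k\ge k_0$. A probed arm has $n_a\ge g_k$, so it lies outside $\hat{\mathcal N}$. Its true ratio is therefore at least that of the last funded arm minus $2\delta_k$. There are finitely many true ratios, so for large $T$ it is at least that of the last funded arm. Probing then adds no regret.

A quiet block in $[k_0,\tau)$ thus costs at most $L(S)$ per round. In a quiet block after $\tau$, the floor is at least $g_{k_0}$, so every arm lies in $A(k)$ and there is no regret. By (9),

$$R(T)\le C(k_0+g_{k_T})+L(S)\min\{T,K(\tau-1)\}.$$

Suppose now that $R(T)>x$. Then $S\in\mathcal S$ and $L(S)\ge(1-C\epsilon)x/T$. For small $\epsilon$ and large $T$, this forces $L(S)\ge\gamma$. Also
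$$\tau>k_1:=\Big\lfloor\frac{(1-C\epsilon)x}{KL(S)}\Big\rfloor\ge2k_0 .$$
By (9), there is a quiet block $k$ with $k_1-Cg_{k_1}\le k\le k_1$. It lies in $[k_0,\tau)$. By regular variation, $F_k$ is at least a deterministic quantity

$$F_S=(1-o(1))(1-C\epsilon)^\alpha L(S)^{-\alpha}f(x).$$

Let $V$ be the set of arms with $n_a<g_k$ in this block. It contains $S$, and its arms are inactive. Hence

$$a\in\hat{\mathcal N}\quad\text{and}\quad n_a\ge F_Sw_a\qquad\text{for all }a\in V. \tag{10}$$

*Step 3: the tail bound in Theorem 6.* In block $k$ the funded arms have $n_a\ge g_k$, so $\hat r-\delta_k\le r_S$. Lowering a ladder can only increase $\beta_a$. By (10), each $a\in S$ therefore satisfies
$$\hat\mu_a<c_ar_S(0)\quad\text{and}\quad n_a\ge F_S\,\beta_a(\hat\nu_a,r_S).$$
For a fixed $S$, the corresponding events of Lemma 8 are independent across arms. Multiply their probabilities, sum over the sets $S\in\mathcal S$ with $L(S)\ge\gamma$, and let $\epsilon\to0$. This gives the exponent $J(\gamma)$.

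*Step 4: the tail bound in Theorem 5.* Take $x=\gamma T$ with $\gamma>0$. Since $V\neq\emptyset$, (10) shows that $s_k<\infty$. Define $y$ by $y_a=\hat\mu_a$ on $\hat{\mathcal N}\setminus V$ and $y_a=\mu_a$ elsewhere. The arms outside $V$ are estimated to within $\delta_k$. So $y$ is allowed in (6), and $\|y-\mu\|_\infty\le\delta_k$.

We have $\mathrm{loss}(\mu,q)=L(S)$, and there are finitely many plans. Fix any $h'<h(\mu,L(S))$. Lower semicontinuity gives $h_k(y)\ge h'$ for large $T$. By (6) and (10),

$$\sum_aZ_a\ge\sum_{a\in V}n_a\,d(\hat\nu_a,\mu_a)-3K\log g_{k_1}\ge F_Sh'-o(f(x)).$$

The sum $\sum_aZ_a$ has a finite exponential moment of every order less than one. Let $h'\uparrow h(\mu,L(S))$ and $\epsilon\to0$. Each $S$ then contributes an exponent of at least $H(\mu,L(S))\ge H(\mu,\gamma)$, which proves (3). ∎

### 6.2 Optimal arms pulled often

We turn to the expected regret. For the index rule, take $H\equiv1$. We may assume that $C_H(\mathcal V)<\infty$.

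Fix a deterministic $k_\star$ beyond which all the inequalities below that are stated for large $k$ hold. Let $\sigma_0$ be the least $k\ge k_\star$ such that $\Omega_k$ holds and $\max_aZ_a<\log k+2\log\log k$. Then $\mathbb P\{\sigma_0>k\}\le C/(k\log^2k)$, so $\mathbb E[\sigma_0]<\infty$.

**Lemma 9.** *In every block $k\ge2\sigma_0$, each arm outside $\mathcal N$ has $n_a\ge g_k$, and each arm has $n_a\ge\sqrt{f_k}/2$.*

*Proof.* Consider first a block $k\ge\sigma_0$ without an alarm. Let $b_0=B-\sum_{a:\rho_a>\rho^\star}c_a$, which is positive. Every plan spends at least $b_0$ at true ratios that are at most $\rho^\star$. Thus $\hat r-\delta_k\le\rho^\star-3\delta_k/4$ on $[0,b_0)$.

Suppose that some $a\notin\mathcal N$ is inactive. Then $a\in\hat{\mathcal N}$, so its ratio is underestimated by more than $3\delta_k/4$. This implies $n_a<g_k$, and hence $n_a\ge F_kw_a$. We also have $\ell_a(\mu_a,\hat r-\delta_k)\ge c\delta_k$. Taking $x=\mu_a$ in $\beta_a$ yields

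$$Z_a\ge(c\delta_k)^\alpha(1+\delta_k)f_k-3\log g_k .$$

For large $k$ the right side exceeds $\log k+2\log\log k$. When $\alpha=0$ this follows from $f_k\ge\log k$, and when $\alpha>0$ from the polynomial growth of $f_k$. This contradicts $k\ge\sigma_0$.

Now let $k\ge2\sigma_0$. By (9), each arm outside $\mathcal N$ has been active in at least $k/4$ blocks. So it has $n_a\ge pk/8\ge g_k$.

Finally, for large $k$ the floor is at least $\sqrt{f_k}/2$ in every block from $k/2$ to $k$. An arm with fewer records than this would have been active in at least $k/4$ blocks, which again gives $n_a\ge g_k$, a contradiction. ∎

### 6.3 Suboptimal arms not pulled too often

*Step 1: reduction to the counts $n_a$.* Choose $d_0\in(0,1]$ such that $d(\nu_a,x)\ge d_0$ whenever $a\in\mathcal N$ and $x\ge\mu_a+\Delta_a/2$. For $0<\epsilon\le\epsilon_0:=d_0/4$, consider the condition

$$|\hat\mu_{a,n}-\mu_a|\le\Delta_a/2\quad\text{and}\quad d(\hat\nu_{a,n},x)\ge(1-\epsilon)d(\nu_a,x)-\epsilon\ \text{ for all }x\in I. \tag{11}$$

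By Lemma 7 and (F1), it holds whenever $\hat\nu_{a,n}$ lies in a fixed neighborhood of $\nu_a$. By the Chernoff or the Dvoretzky–Kiefer–Wolfowitz inequality, it fails with probability exponentially small in $n$.

Let $M$ be the least positive integer such that (11) holds with $\epsilon_0$ for all $n\ge M$ and $a\in\mathcal N$. All moments of $M$ are finite. Let $\sigma$ be the first $k\ge2\sigma_0$ with $\sqrt{f_k}\ge2M$. Since $g_k\le C\min(k,f_k^4)$ and $f_k\le Cf_{k-1}$, we have $g_\sigma\le C(\sigma_0+M^8)$. Hence $\mathbb E[g_\sigma]<\infty$.

For $k\ge2\sigma_0$, Lemma 9 shows that the ratios of all arms outside $\mathcal N$ are estimated to within $\delta_k/4$. In particular $\hat r(0)\ge\rho^\star-\delta_k/4$. This has three consequences.

1. An arm of $\mathcal N$ with $n_a\ge g_k$ is inactive. So a block that funds an arm of $\mathcal N$ is not quiet.
2. If no arm of $\mathcal N$ is funded, the plan is optimal and its last arm has ratio $\rho^\star$. Probing an arm outside $\mathcal N$ is then free. Probing $a\in\mathcal N$ costs $\Delta_a$ times the probability of recording it.
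3. For $k\ge\sigma$, we have $\hat{\mathcal N}=\mathcal N$ and there is no alarm.

Let $\bar n_a$ be the number of records of arm $a$ after $k_T$ blocks. Its expectation is the expected sum of the recording probabilities. These observations and (9) give

$$\mathbb E[R(T)]\le C\,\mathbb E[\sigma_0+g_\sigma]+\sum_{a\in\mathcal N}\Delta_a\mathbb E[\bar n_a], \tag{12}$$

$$\bar n_a\le1+\max\Big\{2\sigma_0,\ g_\sigma,\ \sqrt{f_{k_T}},\ \max_{\sigma\le k\le k_T}F_kw_a(k)\Big\}\qquad(a\in\mathcal N). \tag{13}$$

*Step 2: the index rule.* Let $k\ge\sigma$, and suppose that the current estimates satisfy (11) with $\epsilon\le\epsilon_0$. Then

$$d(\hat\nu_a,x)\ge(1-2\epsilon/d_0)\,d(\nu_a,x)\ge d_0/2\qquad\text{for }x\ge\mu_a+\Delta_a/2. \tag{14}$$

Since $\hat r-\delta_k\ge r^\star-2\delta_k$, it follows that
$$\beta_a(\hat\nu_a,\hat r-\delta_k)\le(1+C\epsilon)\,\beta_a(\nu_a,r^\star-2\delta_k).$$

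The last factor tends to $\beta_a(\nu_a,r^\star)$, which is finite because $C_1\le C_H$. For $\alpha>0$, the convergence follows from $\ell_a(x,r^\star-\delta)^\alpha\le\ell_a(x,r^\star)^\alpha+(B\delta)^\alpha$. For $\alpha=0$, it follows from (F1), since $\beta_a(\nu_a,r)=1/d(\nu_a,c_ar(0))$, read as zero if $c_ar(0)\ge\mu_+$.

Condition (11) holds with $\epsilon_0$ for all $k\ge\sigma$, and almost surely it holds eventually for each $\epsilon$. So the index is bounded by a constant for $k\ge\sigma$, and almost surely

$$\limsup_k\beta_a(\hat\nu_a,\hat r-\delta_k)\le\beta_a(\nu_a,r^\star). \tag{15}$$

Under the index rule, (13) shows that $\bar n_a/f(T)$ is dominated by the integrable variable $C(\sigma_0+g_\sigma)$. Its upper limit is at most $\beta_a(\nu_a,r^\star)$. The reverse Fatou lemma and (12) complete the proof of Theorem 6.

*Step 3: the general rule.* The set $\Gamma^\star$ of minimizers defining $C_H$ is nonempty, compact and convex. Under the assumptions of Step 2, we claim that

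$$\eta+C\epsilon\mathbf 1\in\Gamma_k\qquad\text{for all }\eta\in\Gamma^\star. \tag{16}$$

Take $y$ as in (6), and let $z$ equal $y$ on $\mathcal N$ and $\mu$ elsewhere. Then $\|z-y\|_\infty\le2\delta_k$ and $\mathrm{loss}(z,q)=G^\star(z)-G^\star(\mu)$. If this loss is zero, then $h_k(y)=0$. Otherwise $z$ is an alternative, so $y_a>c_a\rho^\star$ for some $a\in\mathcal N$. By (11), (14) and (4), for $s\geq 0$,

$$\sum_{a\in\mathcal N}\Big(\frac{\eta_a}{1-\epsilon}+s\Big)d(\hat\nu_a,y_a)\ge h_k(y)-2\epsilon\|\eta\|_1+sd_0/2 .$$

Choosing $s=4\epsilon\|\eta\|_1/d_0$ proves (16).

Taking $\epsilon=\epsilon_0$ in (16) shows that $s_k$ and the minimal estimated cost are bounded by a constant for $k\ge\sigma$. The estimated gaps are bounded away from zero, so $\hat\eta(k)$ is bounded too. Earlier blocks contribute at most $g_\sigma$ to $\Lambda_a(k)$. Thus $F_kw_a\le C(f_k+g_\sigma)$, and $\bar n_a/f(T)$ is dominated as before.

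Almost surely, every limit point of $\hat\eta(k)$ lies in $\Gamma$. To see this, apply (6) to a fixed alternative, and use (F1) and the lower semicontinuity of $h$. By (16) and the convergence of the estimated gaps, every limit point has cost at most $C_H$. So the distance from $\hat\eta(k)$ to $\Gamma^\star$ tends to zero. By convexity, the same holds for the weighted average $\Lambda(k)/f_k$. Then (16) gives $s_k\to0$.

Since $H\ge1$, every $\eta\in\Gamma^\star$ has $\eta_a\ge\beta_a(\nu_a,r^\star)$. Together with (15), this gives $F_kw_a(k)\le\Lambda_a(k)+o(f_k)$. As $\Lambda_a$ is nondecreasing, (13) yields

$$\limsup_T\frac{\sum_{a\in\mathcal N}\Delta_a\bar n_a}{f(T)}\le\lim_k\frac{\sum_{a\in\mathcal N}\Delta_a\Lambda_a(k)}{f_k}=C_H(\mathcal V)\quad\text{almost surely.}$$

The reverse Fatou lemma and (12) complete the proof of Theorem 5. ∎

## 7 Conclusion

We have determined the leading constant of the expected regret under every lower semicontinuous tail profile, at all regularly varying speeds from $\log x$ to $x^\alpha$ with $\alpha<1$. The constant of LKC is one point of this frontier. At that point, the safety obtained from multiple plays and thick margins is measured exactly by a knapsack interdiction problem, and it can be kept under any dependence between the arms.

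The results are asymptotic. The algorithm discards most observations of the funded arms, and we have not tried to make its lower-order terms small. The general rule also requires solving a semi-infinite linear program. Our lower bounds concern independent instances, so we do not claim that dependence can never be exploited. Exponential tails, where $\alpha=1$, remain open.

## Appendix

### A Oracle strategy and explicit constant

**Proof of Proposition 1.** Replacing the worst $y\le\min(c_a,B)$ units of the ladder $r_S$ by arm $a$ changes the gain by $\int_0^y(z_a/c_a-r_S(s))\,ds$. The maximum over $y$ is $\ell_a(z_a,r_S)$, which gives the lower bound.

For the upper bound, suppose that an optimal plan for $z$ spends $y_a$ on each $a\in S$, and let $y=\sum_{a\in S}y_a$. The remaining budget earns at most $\int_y^Br_S$. Since $r_S$ is nondecreasing, $\int_0^yr_S\ge\sum_{a\in S}\int_0^{y_a}r_S$. Hence

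$$G^\star(z)-G_S^\star\le\sum_{a\in S}\frac{y_az_a}{c_a}-\int_0^yr_S\le\sum_{a\in S}\int_0^{y_a}\Big(\frac{z_a}{c_a}-r_S\Big)\le\sum_{a\in S}\ell_a(z_a,r_S).\qquad∎$$

**Proof of Proposition 2.** Apply Proposition 1 with $S=\mathcal N$. We have $r_{\mathcal N}=r^\star$, $G^\star_{\mathcal N}=G^\star(\mu)$ and $\ell_a(\mu_a,r^\star)=0$ for $a\in\mathcal N$. An alternative that changes only $\mu_a$, to $x$, therefore raises the optimal gain by exactly $\ell_a(x,r^\star)$. So (4) implies $\eta_a\ge\beta_a(\nu_a,r^\star)$.

Conversely, assume these inequalities. For an alternative $z$, write $\ell_a=\ell_a(z_a,r^\star)$. Then
$$\sum_{a\in\mathcal N}\eta_ad(\nu_a,z_a)\ge\sum_{a:\ell_a>0}\ell_a^\alpha\ge\Big(\sum_{a\in\mathcal N}\ell_a\Big)^\alpha\ge\big(G^\star(z)-G^\star(\mu)\big)^\alpha.\qquad∎$$

### B Proofs of the lower bounds

Let $\mathcal V$ and $\mathcal V'$ be independent instances that differ only on arms that are suboptimal under $\mathcal V$. Suppose that $D=G^\star(\mu')-G^\star(\mu)>0$. Write $R$ and $R'$ for the regrets of one history under the two instances, and $N_a(T)$ for the number of pulls of arm $a$. By (2),

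$$R'(T)=DT+R(T)-\sum_{a\in\mathcal N}(\mu'_a-\mu_a)\sum_{t\le T}q_a(t)\ge DT-CR(T).$$

Fix $0<\gamma'<D$. Along any sequence of horizons with $\mathbb E_{\mathcal V}[R(T)]=o(T)$, the event $\{R'(T)>\gamma'T\}$ has $\mathbb P_{\mathcal V}$-probability tending to one. The chain rule for KL and the data-processing inequality, used as in Garivier et al. (2019), then give

$$\sum_{a\in\mathcal N}\mathbb E_{\mathcal V}[N_a(T)]\,\mathrm{KL}(\nu_a,\nu_a')\ge(1-o(1))\log\frac1{\mathbb P_{\mathcal V'}\{R'(T)>\gamma'T\}}-\log2. \tag{17}$$

**Proof of Theorem 3.** Suppose that the lower limit is finite, and take a subsequence that attains it. By (2), we may assume that $\mathbb E[N_a(T)]/f(T)\to\eta_a<\infty$ for each $a\in\mathcal N$.

Let $z$ be an alternative, and let $\mathcal V'$ be as above, with means $z$ and finite divergences. By (17), (3) and regular variation,
$$\sum_{a\in\mathcal N}\eta_a\mathrm{KL}(\nu_a,\nu'_a)\ge h(z,\gamma').$$
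Let $\gamma'\uparrow D$, using lower semicontinuity, and take the infimum over the $\nu'_a$. This gives (4), so $\eta\in\Gamma$. The theorem follows from (2). ∎

**Proof of Theorem 4.** For a mean-optimal algorithm, the preceding proof shows that every limit point of $(\mathbb E[N_a(T)]/f(T))_{a\in\mathcal N}$ lies in $\Gamma$ and has cost at most $C_1$. By Proposition 2, on every independent instance,

$$\mathbb E[N_a(T)]/f(T)\to\beta_a(\nu_a,r^\star)\qquad(a\in\mathcal N). \tag{18}$$

We may assume that $J(\gamma)<\infty$. Let $S$ attain the minimum in (5), so that $L(S)>\gamma$. For each $a\in S$, choose $\tilde\nu_a\in\mathcal D$ with $E(\tilde\nu_a)<c_ar_S(0)$ and $\mathrm{KL}(\tilde\nu_a,\nu_a)<\infty$. Leave the other arms unchanged. In the resulting independent instance $\tilde{\mathcal V}$, the arms of $S$ are suboptimal, the optimal ladder is $r_S$, and the optimal gain is $G^\star_S$.

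Fix $\gamma'\in(\gamma,L(S))$ and let $T'=\lceil x_T/\gamma'\rceil$. For large $T$ we have $T'\le T$, so $R(T')>\gamma'T'$ implies $R(T)>x_T$. Apply (17) at horizon $T'$ to the pair $(\tilde{\mathcal V},\mathcal V)$, and apply (18) to $\tilde{\mathcal V}$. This gives

$$\log\frac1{\mathbb P_{\mathcal V}\{R(T)>x_T\}}\le(1+o(1))\,\gamma'^{-\alpha}f(x_T)\sum_{a\in S}\beta_a(\tilde\nu_a,r_S)\,\mathrm{KL}(\tilde\nu_a,\nu_a).$$

Let $\gamma'\uparrow L(S)$ and take the infimum over the $\tilde\nu_a$. ∎

### C Supplementary proofs for the algorithm

**Proof of Lemma 7.** By symmetry, it suffices to treat $x\ge m+\zeta$, where $m=E(\nu)$.

In $\mathcal E$, let $b$ be the log-partition function and $\theta_x$ the natural parameter of mean $x$. Then $d(\nu,x)=b^*(m)-m\theta_x+b(\theta_x)$, where the convex conjugate $b^*$ is continuous on its domain. The derivative of this expression in $\theta_x$ is $x-m\ge\zeta$, so $d(\nu,x)\ge c(1+|\theta_x|)$. With $m'=E(\nu')$,
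$$|d(\nu',x)-d(\nu,x)|\le|b^*(m')-b^*(m)|+|m'-m|\,|\theta_x|,$$
and the claim follows.

In $\mathcal B$, we may assume $\epsilon<1$. Let $\lambda$ attain the maximum in (F2) for $\nu$, and let $\phi$ be the integrand with $\lambda$ replaced by $(1-\epsilon/2)\lambda$. By concavity, $\int\phi\,d\nu\ge(1-\epsilon/2)d(\nu,x)$. The function $\phi$ is monotone, with values between $\log(\epsilon/2)$ and $\log(1/(1-x))$. If $\nu'$ is within Kolmogorov distance $\omega<\zeta$ of $\nu$, integration by parts gives

$$d(\nu',x)\ge\int\phi\,d\nu'\ge(1-\epsilon/2)d(\nu,x)-\omega\log\frac2{\epsilon(1-x)} .$$

Finally, $d(\nu,x)\ge\mathrm{kl}(m,x)\ge c\,(1+\log(1/(1-x)))$ for $x\ge m+\zeta$. A small enough $\omega$ therefore suffices. ∎

**Proof of Lemma 8.** Write $u=c_ar(0)$, $W=W_a(r)$ and $\beta=\beta_a(\cdot,r)$. If $u\le\mu_-$ the event is empty, so assume $u>\mu_-$. We first show that

$$\beta(\tilde\nu)\,\mathrm{KL}(\tilde\nu,\nu_a)\ge W\quad\text{for all }\tilde\nu\in\bar{\mathcal D}\text{ with }E(\tilde\nu)<u. \tag{19}$$

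Only the point mass $\tilde\nu$ at $\mu_-$ needs an argument. Approximate it by laws $\tilde\nu_j\in\mathcal D$: in $\mathcal E$ let the mean decrease to $\mu_-$, and in $\mathcal B$ take $(1-1/j)\tilde\nu+\nu_a/j$. Then $\limsup_j\mathrm{KL}(\tilde\nu_j,\nu_a)\le\mathrm{KL}(\tilde\nu,\nu_a)$. Lemma 7 gives $\limsup_j\beta(\tilde\nu_j)\le\beta(\tilde\nu)$, and (19) follows.

Fix a large constant $A$. Since $u<\mu_a$, Chernoff's bound shows that the indices $n>AF$ contribute at most $Ce^{-cAF}$, where $c$ does not depend on $A$. It remains to treat $n\le AF$.

In $\mathcal E$, the event and (19) imply $n\,d(\hat\nu_{a,n},\mu_a)\ge FW$. Hence $Z_a\ge FW-3\log(AF)$, which gives the result.

In $\mathcal B$, define for $s>0$
$$\mathcal A_s=\{\tilde\nu:E(\tilde\nu)\le u,\ s\,d(\tilde\nu,x)\ge\ell_a(x,r)^\alpha\text{ for all }x\in(u,1)\}.$$
This set is weakly closed by (F1). By the upper bound in (F2), it is empty for $s$ below some $s_0>0$. The same bound shows that it contains no law of mean $u$. Indeed, such a law has $d(\tilde\nu,x)=O(x-u)$ as $x\downarrow u$, whereas $\ell_a(x,r)^\alpha\ge c(x-u)^\alpha$. By (19), every $\tilde\nu\in\mathcal A_s$ therefore has $\mathrm{KL}(\tilde\nu,\nu_a)\ge W/s$.

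Cover $[s_0,A]$ by finitely many intervals $[s/(1+\epsilon),s]$. If $n/F$ lies in such an interval, the event at $n$ implies $\hat\nu_{a,n}\in\mathcal A_s$. Sanov's upper bound for closed sets gives
$$\limsup_n\frac1n\log\mathbb P\{\hat\nu_{a,n}\in\mathcal A_s\}\le-W/s.$$
Summing over the at most $AF$ values of $n$ gives an exponent of at least $W/(1+\epsilon)$. Let $\epsilon\to0$ and $A\to\infty$. ∎
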